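\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\mh}{{\widehat m}}
\newcommand{\bb}{\overline{\beta}}

\title{A short proof of the oracle inequality for the conditional distribution function under current status censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifetime $Y$ is inspected once, at a time $T$. One records $T$, a covariate $X$, and whether $Y\le T$. Plancade (2011) proved that a penalized least-squares estimator of the distribution function of $Y$ given $X$ satisfies an oracle inequality for the penalty $\theta D/(4n)$, where $D$ is the dimension of the model and $\theta>1$ is arbitrary. That proof rests on Talagrand's inequality.

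We obtain the same theorem, with explicit constants, from one Gaussian integral and Jensen's inequality. The argument treats one model at a time and uses no empirical process and no tail bound. We also give short self-contained proofs of the $L^2$ form of the inequality and of the minimax lower bound over anisotropic Besov balls.
\end{abstract}

\section{Introduction}

In a current status study, each subject is examined on a single occasion, and the examination tells only whether the event of interest has already happened. Let $Y$ be the time of the event, $T$ the time of the examination and $X$ a real covariate, with $Y$ and $T$ independent given $X$. The data are $n$ independent copies $(X_i,T_i,\delta_i)$ of $(X,T,\mathbf 1_{\{Y\le T\}})$, and the target is
\[
F(x,y)=\Prob[Y\le y\mid X=x].
\]
Given $(X_i,T_i)$, the indicator $\delta_i$ is a Bernoulli variable with mean $F(X_i,T_i)$. Estimating $F$ is therefore a regression problem.

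Without a covariate, the classical estimator is the nonparametric maximum likelihood estimator studied by \citet{GW}. \citet{BC} use the regression structure to adapt to the smoothness of $F$ by model selection. \citet{Pl} includes the covariate through tensor product models. The main result of that paper is an oracle inequality, stated first for the empirical norm and then for the $L^2$-norm, and it is complemented by a minimax lower bound. The first form is deduced from Talagrand's inequality in the version of \citet{KR}. The second relies in addition on two results of \citet{Ba02}.

Oracle inequalities of this kind are usually proved along the lines of \citet{BM}. The selected model is compared with a fixed one, the noise term is bounded by a supremum attached to the pair, and a deviation inequality for this supremum is summed over the models and integrated. For non-Gaussian errors, \citet{Ba10} obtains the deviation inequality by chaining. \citet{MR}, in a deliberately streamlined account for Rademacher errors, obtain it from Marton's transportation inequality. \citet{HKZ} give an elementary tail bound for quadratic forms by introducing an auxiliary Gaussian vector. In the neighbouring problem of aggregation, \citet{Be} and \citet{ML} work with exponential moments attached to pairs of estimators.

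Our proof considers, for each model separately, a small multiple of the loss minus the penalized criterion. This variable is a linear form plus a quadratic form in the noise, up to a constant, and the two forms involve orthogonal subspaces. The auxiliary Gaussian vector therefore bounds its exponential moment in one line. Jensen's inequality, used as in the resolvability bounds that go back to \citet{BaCo}, then gives the theorem. These tools are known, and the contribution is the short route through them.

Sections \ref{s-not} and \ref{s-est} fix the notation and recall the estimator. Section \ref{s-up} states the two forms of the oracle inequality and Section \ref{s-mm} the minimax results, numbered as in \citet{Pl}. Section \ref{s-disc} compares the argument with earlier ones. All proofs are in Section \ref{s-pf}, and the central one is Section \ref{s-pf1}.

\section{Notations}\label{s-not}

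The function $F$ is estimated on a compact rectangle $A=A_1\times A_2\subset\R\times\R^+$. Put $Z_i=(X_i,T_i)$ and $\mathbf Z=(Z_1,\dots,Z_n)$. Observations outside $A$ play no role. Accordingly, functions on $A$ are extended by zero, $F$ stands for $F\mathbf 1_A$, and $\delta_i$ stands for $\delta_i\mathbf 1_A(Z_i)$. This changes the contrast below by an additive constant only. Given $\mathbf Z$, the $\delta_i$ remain independent Bernoulli variables with means $F(Z_i)$.

With $\mu$ the law of $Z_1$, we write
\[
\|t\|_n^2=\frac1n\sum_{i=1}^n t(Z_i)^2,\qquad
\|t\|_\mu^2=\int_A t^2\,d\mu,\qquad
\|t\|^2=\int_A t(x,u)^2\,dx\,du .
\]
The Euclidean norm and scalar product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. For matrices they are those of Frobenius. Throughout, $n\ge2$.

\section{Model selection estimator}\label{s-est}

\subsection{Collection of linear models}

For $j=1,2$, let $S^{(j)}_k$, $k\in I_n^{(j)}$, be linear spaces of square integrable functions on $A_j$, with finite dimensions $D_k^{(j)}\ge1$. The models are
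\[
S_m=S^{(1)}_{m_1}\otimes S^{(2)}_{m_2},\qquad D_m=\dim S_m=D^{(1)}_{m_1}D^{(2)}_{m_2},\qquad m=(m_1,m_2)\in I_n .
\]
In \citet{Pl} the index set is $I_n=I_n^{(1)}\times I_n^{(2)}$. We allow any non-empty subset of this product. The size of the collection is limited by the same condition as in that paper.

\medskip
$\mathbf{(H)}$ For $j=1,2$ and every $\kappa>0$,
\[
B_j(\kappa):=\sup_n\sum_{k\in I_n^{(j)}}\exp\Big(-\kappa\sqrt{D_k^{(j)}}\Big)<\infty .
\]

\subsection{Penalized least squares}

Fix $\theta>1$, and set
\[
\gamma_n(t)=\frac1n\sum_{i=1}^n\big(\delta_i-t(Z_i)\big)^2,\qquad \pen(m)=\frac{\theta D_m}{4n}.
\]
Let $\widehat F_m$ minimize $\gamma_n$ over $S_m$, and let $\mh$ minimize $\gamma_n(\widehat F_m)+\pen(m)$ over $I_n$. The second minimum is attained, since under $\mathbf{(H)}$ only finitely many models have dimension below a given number. Any measurable choice of minimizers is allowed. The final estimator is $\widetilde F_\mh=\min(1,\max(0,\widehat F_\mh))$. As $0\le F\le1$,
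\begin{equation}\label{clip}
|\widetilde F_\mh-F|\le\min\big(1,|\widehat F_\mh-F|\big)\quad\text{pointwise}.
\end{equation}

\section{Non-asymptotic upper bounds}\label{s-up}

\subsection{Oracle inequality for the empirical risk}

Define
\[
a=\frac{\min(\theta-1,1)}5,\qquad \Sigma=\sup_n\sum_{m\in I_n}e^{-a^2D_m/2}.
\]
We have $DD'\ge(\sqrt D+\sqrt{D'})/2$ for $D,D'\ge1$. Hence $\mathbf{(H)}$ gives $\Sigma\le B_1(a^2/4)B_2(a^2/4)<\infty$.

\begin{theorem}\label{T1}
Under $\mathbf{(H)}$, almost surely,
\[
\E\big[\|\widehat F_\mh-F\|_n^2\,\big|\,\mathbf Z\big]
\le\frac1a\inf_{m\in I_n}\Big\{\inf_{t\in S_m}\|F-t\|_n^2+\pen(m)\Big\}+\frac{\log\Sigma}{2a^2n}.
\]
The same bound holds for $\widetilde F_\mh$.
\end{theorem}

\noindent\textbf{Comments}
\begin{enumerate}[1)]
\item This is Theorem 4.1 of \citet{Pl}, for the whole range $\theta>1$, with $C_1=1/a$ and $C_2=(\log\Sigma)/(2a^2)$. The constants have not been optimized.
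\item Nothing is required of the design, which may be deterministic. The Gram matrices may be singular. The only properties of the models that are used are their linearity and $\Sigma<\infty$.
\end{enumerate}

\subsection{Oracle inequality for the $L^2$-risk}

For the integrated risk, \citet{Pl} makes three further assumptions.

\medskip
$\mathbf{(A_1)}$ On $A$, the law $\mu$ has a density lying between two constants $h_0>0$ and $h_1<\infty$.

\medskip
$\mathbf{(A_2)}$ For $j=1,2$, the cardinality of $I_n^{(j)}$ is bounded by a polynomial in $n$, and one of the spaces $S_k^{(j)}$, of dimension $N_n^{(j)}$, contains all the others. Moreover $N_n^{(1)}N_n^{(2)}\le\sqrt n/\log n$.

\medskip
$\mathbf{(A_3)}$ For $j=1,2$ and a constant $K_j$, each $S_k^{(j)}$ has an orthonormal basis $(\phi_l)$ with $\sum_l\phi_l^2\le K_jD_k^{(j)}$ on $A_j$.

\medskip
We only need the following consequence of the last two.

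\medskip
$\mathbf{(B)}$ The cardinality of $I_n$ is bounded by a polynomial in $n$, and there is a constant $K$ such that
\[
\sup_A w^2\le K\frac{\sqrt n}{\log n}\,\|w\|^2\qquad\text{for all } m,m'\in I_n \text{ and } w\in S_m+S_{m'} .
\]

To see that $\mathbf{(A_2)}$ and $\mathbf{(A_3)}$ imply $\mathbf{(B)}$ with $K=K_1K_2$, expand $w$ in the product basis of the largest model and apply the Cauchy--Schwarz inequality.

\begin{theorem}\label{T2}
Under $\mathbf{(H)}$, $\mathbf{(A_1)}$ and $\mathbf{(B)}$, and in particular under $\mathbf{(H)}$ and $\mathbf{(A_1)}$--$\mathbf{(A_3)}$,
\[
\E\big[\|\widetilde F_\mh-F\|^2\big]\le C_3\inf_{m\in I_n}\Big\{\inf_{t\in S_m}\|F-t\|^2+\pen(m)\Big\}+\frac{C_4}n .
\]
Here $C_3$ depends only on $(\theta,h_0,h_1)$, and $C_4$ only on $(\theta,\Sigma,h_0,K)$ and the polynomial in $\mathbf{(B)}$.
\end{theorem}

\section{Minimax study on Besov balls}\label{s-mm}

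\subsection{Anisotropic Besov balls}

Let $\beta=(\beta_1,\beta_2)\in(0,\infty)^2$ and $r_j=\lfloor\beta_j\rfloor+1$. Write $\Delta^r_{h,j}$ for the difference of order $r$ and step $h$ in the $j$th variable. Put $\omega_j(G,s)=\sup_{|h|\le s}\|\Delta^{r_j}_{h,j}G\|$, where the norm is taken over the points at which the difference involves only values of $G$ on $A$. We denote by $\mathcal B(\beta,L)$ the set of conditional distribution functions $F$ such that
\[
\|F\|+\sup_{s>0}\big[s^{-\beta_1}\omega_1(F,s)+s^{-\beta_2}\omega_2(F,s)\big]\le L .
\]
With $\bb=2\beta_1\beta_2/(\beta_1+\beta_2)$, define $\rho_n\in(0,1)$ by
\begin{equation}\label{rho}
\rho_n^2=n^{-\bb/(\bb+1)},\qquad\text{equivalently}\qquad n\rho_n^2=\rho_n^{-1/\beta_1}\rho_n^{-1/\beta_2}.
\end{equation}

\subsection{Upper bound}

\begin{Corollary}\label{Cor}
\begin{enumerate}[(i)]
\item In the setting of Theorem \ref{T2}, suppose that
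\begin{equation}\label{app}
\inf_{t\in S_m}\|F-t\|\le C_0\big[(D^{(1)}_{m_1})^{-\beta_1}+(D^{(2)}_{m_2})^{-\beta_2}\big]\qquad\text{for all } F\in\mathcal B(\beta,L),\ m\in I_n .
\end{equation}
Suppose also that, for large $n$, some $m\in I_n$ has $D^{(j)}_{m_j}$ within a constant factor of $\rho_n^{-1/\beta_j}$ for $j=1,2$. Then
\[
\sup_{F\in\mathcal B(\beta,L)}\E\big[\|\widetilde F_\mh-F\|^2\big]=O\big(n^{-\bb/(\bb+1)}\big).
\]
\item Assume $\mathbf{(A_1)}$ and fix an integer $r$. Let $S_k^{(j)}$, $k\ge0$, consist of the piecewise polynomials of degree less than $r$ on $2^k$ equal subintervals of $A_j$. For large $n$, let $I_n=\{m:D_m\le\sqrt n/\log n\}$. Then the conclusion of (i) holds for every $L>0$ and every $\beta\in(0,r)^2$ with $\bb>1$.
\end{enumerate}
\end{Corollary}

\noindent\textbf{Comment.} In \citet{Pl}, the bound \eqref{app} is quoted from approximation theory, and the collection is a product with $N_n^{(j)}\le(n/\log^2n)^{1/4}$. Such a collection does not contain a balanced model for all $\beta_1,\beta_2>1$: for $\beta=(1.1,10)$ one needs $D^{(1)}_{m_1}$ of order $n^{10/33.1}$. This is why the existence of that model is an explicit hypothesis in (i). Since $\mathbf{(B)}$ does not ask for a largest model, (ii) covers all $\beta_1,\beta_2\in(1,r)$ with one collection.

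\subsection{Lower bound}

\begin{theorem}\label{T3}
Let $\beta_1>0$, $\beta_2\ge1$ and $L>0$, and suppose that $\mu$ has a density bounded by $h_1$ on $A$. There is $c>0$, depending only on $(\beta,L,h_1,A)$, such that every estimator $\widehat F$ satisfies
\[
\sup_{F\in\mathcal B(\beta,L)}\E\big[\|\widehat F-F\|^2\big]\ge c\,n^{-\bb/(\bb+1)} .
\]
\end{theorem}

Thus the estimator of Corollary \ref{Cor}(ii) attains the minimax rate simultaneously for all $L>0$ and all $\beta_1,\beta_2\in(1,r)$.

\section{Discussion}\label{s-disc}

\subsection{What makes the proof short}

The original proof of Theorem \ref{T1} passes to the spaces $S_m+S_{m'}$ and splits the cross terms by weighted Young inequalities. It then computes the three parameters of Talagrand's inequality on each unit ball and integrates the resulting tail. Substituting the bound of \citet{HKZ} for Talagrand's inequality would make this scheme elementary. It would still leave the pairs of models, the splitting, and the passage from an exponential moment to a tail and back to an expectation.

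Section \ref{s-pf1} has none of these steps. The selected model is handled by an exponential moment that involves no other model, and the competing model enters only through the mean of its criterion. Every $\theta>1$ is reached because the Gaussian comparison loses nothing to first order: the bound $1/4$ on a Bernoulli variance is also a valid sub-Gaussian constant.

\subsection{Relation to the existing literature}

The identities \eqref{RQ} below are classical; see for instance \citet[Section 3]{MR}. Gaussian linearization is taken from \citet{HKZ}, and \citet{ML} already apply it to the sum of a quadratic and a linear form. Bounding the selected term by a sum under Jensen's inequality is standard for penalized likelihood \citep{BaCo,BK}, and \citet{Be} uses it for aggregation. The arguments of \citet{Be} and \citet{ML} are the closest to ours. They treat other procedures and general affine estimators, for which the variables are indexed by pairs and the linear and quadratic parts interact.

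Passing to the $L^2$-risk on an event where two norms are comparable is the method of \citet{Ba02}. \citet{CDL} control this event for larger models by a matrix Chernoff inequality. For the dimensions allowed by $\mathbf{(A_2)}$, it is enough to regard the Gram matrix as a vector. Hoeffding's inequality for vectors is well known \citep{KS,Pi}, as is the use of the hyperbolic cosine to prove it, and we include the few lines needed.

For Theorem \ref{T3} we keep from \citet{Pl} the idea of adding small bumps to a function that is linear in time. We combine it with the hypercube method of \citet{As}; see also \citet[Chapter 2]{Ts}. This dispenses with the Varshamov--Gilbert lemma, the multiple testing theorem and the wavelet description of Besov spaces.

The proofs of the three theorems are complete as they stand. The only quoted result is Whitney's inequality, which serves to check \eqref{app} in Corollary \ref{Cor}(ii).

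\section{Proofs}\label{s-pf}

\subsection{Proof of Theorem \ref{T1}}\label{s-pf1}

We work conditionally on $\mathbf Z$. Put $y=(2\delta_i)_{i\le n}$, $f=(2F(Z_i))_{i\le n}$ and $\varepsilon=y-f$. The function $\lambda\mapsto\log\E e^{\lambda\varepsilon_i}$ and its derivative vanish at $0$. Its second derivative has the form $4q(1-q)$ with $q\in[0,1]$, so it is at most $1$. By independence, this gives Hoeffding's bound
\begin{equation}\label{subg}
\E e^{\langle v,\varepsilon\rangle}\le e^{|v|^2/2},\qquad v\in\R^n .
\end{equation}

Let $\Pi_m$ be the orthogonal projection of $\R^n$ onto $\{(t(Z_i))_{i\le n}:t\in S_m\}$, whose rank is at most $D_m$. Let $b_m=f-\Pi_mf$, so that $|b_m|^2=4n\inf_{t\in S_m}\|F-t\|_n^2$. The values of $2\widehat F_m$ at the design points form the vector $\Pi_my$. By Pythagoras' theorem, the rescaled loss and criterion are
\begin{equation}\label{RQ}
\begin{aligned}
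R_m&:=4n\|\widehat F_m-F\|_n^2=|b_m|^2+|\Pi_m\varepsilon|^2,\\
Q_m&:=4n\big(\gamma_n(\widehat F_m)+\pen(m)\big)-|\varepsilon|^2=|b_m|^2+2\langle b_m,\varepsilon\rangle-|\Pi_m\varepsilon|^2+\theta D_m .
\end{aligned}
\end{equation}
With $s=a(1+a)<1$, consider
\[
W_m:=\frac a2(aR_m-Q_m)=\frac s2|\Pi_m\varepsilon|^2-a\langle b_m,\varepsilon\rangle-\frac{a(1-a)}2|b_m|^2-\frac{a\theta}2D_m .
\]
Let $g$ be a standard Gaussian vector in $\R^n$, independent of $\varepsilon$. By \eqref{subg} and the orthogonality of $b_m$ and $\Pi_mg$,
\[
\E e^{\frac s2|\Pi_m\varepsilon|^2-a\langle b_m,\varepsilon\rangle}
=\E e^{\langle\sqrt s\,\Pi_mg-ab_m,\,\varepsilon\rangle}
\le\E e^{\frac s2|\Pi_mg|^2+\frac{a^2}2|b_m|^2}
\le(1-s)^{-D_m/2}e^{\frac{a^2}2|b_m|^2}.
\]
Since $a\le1/5$ and $\theta\ge1+5a$, we have $a^2\le a(1-a)$ and
\[
-\log(1-s)\le\frac s{1-s}\le a(1+4a)\le a\theta-a^2,
\]
where the middle inequality amounts to $5a+4a^2\le2$. Hence $\E e^{W_m}\le e^{-a^2D_m/2}$, and Jensen's inequality gives
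\[
\E W_\mh\le\log\E e^{W_\mh}\le\log\sum_{m\in I_n}\E e^{W_m}\le\log\Sigma .
\]
Finally, $Q_\mh\le Q_m$ for every $m$, and $\varepsilon$ is centered. Therefore
\[
a\,\E R_\mh=\E Q_\mh+\frac2a\,\E W_\mh\le|b_m|^2+\theta D_m+\frac2a\log\Sigma .
\]
Divide by $4na$ and take the infimum over $m$. The bound for $\widetilde F_\mh$ follows from \eqref{clip}. \qed

\subsection{Proof of Theorem \ref{T2}}

\begin{Lemma}\label{gram}
Let $V$ be a finite-dimensional space of functions on $A$, and let $\Lambda>0$ satisfy $\sup_Aw^2\le\Lambda\|w\|_\mu^2<\infty$ for all $w\in V$. Then
\[
\Prob\big[\|w\|_\mu^2>2\|w\|_n^2\ \text{for some } w\in V\big]\le2e^{-n/(32\Lambda^2)} .
\]
\end{Lemma}

\begin{proof}
Let $v(z)$ be the column vector of the values at $z$ of a $\|\cdot\|_\mu$-orthonormal basis of $V$. The hypothesis, applied to $w=\langle v(z),v(\cdot)\rangle$, gives $|v(z)|^2\le\Lambda$. Thus the matrix $v(Z_i)v(Z_i)^\top$ and its mean $\mathrm{Id}$ both have norm at most $\Lambda$. With $\tau=1/(4\Lambda)$, the matrices
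\[
\xi_i=2\tau^2\big(v(Z_i)v(Z_i)^\top-\mathrm{Id}\big)
\]
are independent and centered, and $|\xi_i|\le\tau$.

For a fixed matrix $M\ne0$, the variable $p=\frac12+\langle M,\xi_i\rangle/(2\tau|M|)$ lies in $[0,1]$ and has mean $1/2$. Moreover
\[
|M+\xi_i|^2\le|M|^2+\tau^2+2\langle M,\xi_i\rangle=p(|M|+\tau)^2+(1-p)(|M|-\tau)^2 .
\]
The function $x\mapsto\cosh\sqrt x=\sum_kx^k/(2k)!$ is increasing and convex on $[0,\infty)$. Hence
\[
\E\cosh|M+\xi_i|\le\tfrac12\cosh(|M|+\tau)+\tfrac12\cosh(|M|-\tau)=\cosh|M|\cosh\tau,
\]
and the bound is clear for $M=0$ as well. By induction, $\E\cosh|\sum_i\xi_i|\le(\cosh\tau)^n\le e^{n\tau^2/2}$.

Suppose that $\|w\|_\mu=1$ and $\|w\|_n^2<1/2$. The coefficient vector $c$ of $w$ is a unit vector, and $c^\top(\sum_i\xi_i)c=2n\tau^2(\|w\|_n^2-1)<-n\tau^2$. So $|\sum_i\xi_i|>n\tau^2$. By Markov's inequality, this has probability at most $e^{n\tau^2/2}/\cosh(n\tau^2)\le2e^{-n\tau^2/2}$.
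\end{proof}

Fix $m\in I_n$ and $t\in S_m$. Let $\Omega$ be the event that $\|w\|_\mu^2\le2\|w\|_n^2$ for all $m'\in I_n$ and all $w\in S_m+S_{m'}$. By $\mathbf{(A_1)}$ and $\mathbf{(B)}$, Lemma \ref{gram} applies to each of these spaces with $\Lambda=K\sqrt n/(h_0\log n)$. Since $I_n$ has polynomial size,
\[
\Prob[\Omega^c]\le2\,\mathrm{card}(I_n)\exp\Big(-\frac{h_0^2\log^2n}{32K^2}\Big)\le\frac Cn .
\]
On $\Omega$,
\[
\|\widehat F_\mh-F\|_\mu^2\le4\|\widehat F_\mh-t\|_n^2+2\|t-F\|_\mu^2\le8\|\widehat F_\mh-F\|_n^2+8\|t-F\|_n^2+2\|t-F\|_\mu^2 .
\]
By \eqref{clip}, $\|\widetilde F_\mh-F\|_\mu^2$ obeys the same bound on $\Omega$ and is at most $1$ on $\Omega^c$. Take expectations, and use Theorem \ref{T1} together with $\E\|t-F\|_n^2=\|t-F\|_\mu^2\le h_1\|t-F\|^2$. This gives
\[
h_0\,\E\|\widetilde F_\mh-F\|^2\le\Big(\frac8a+10\Big)h_1\|t-F\|^2+\frac8a\,\pen(m)+\frac{4a^{-2}\log\Sigma+C}n .
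\]
The constant $C$ does not depend on $m$ or $t$, so we may take the infimum over both. \qed

\subsection{Proof of Corollary \ref{Cor}}

(i) For the balanced model, the squared bias is $O(\rho_n^2)$ by \eqref{app}. By \eqref{rho}, the penalty and $1/n$ are $O(\rho_n^2)$ as well. Theorem \ref{T2} gives the result.

(ii) We check the hypotheses of (i). Here $D_k^{(j)}=r2^k$, so $\mathbf{(H)}$ holds and $I_n$ has $O(\log^2n)$ elements. A balanced model has dimension of order $n^{1/(\bb+1)}$. As $\bb>1$, it belongs to $I_n$ for large $n$.

Legendre polynomials on each subinterval give $\mathbf{(A_3)}$, and the sum of squares in $\mathbf{(A_3)}$ does not depend on the orthonormal basis. The spaces $S_k^{(j)}$ increase with $k$, so all the $S_m$ are spanned by subfamilies of a single orthonormal product system. The union of two such subfamilies is an orthonormal basis of $S_m+S_{m'}$, and its sum of squares is at most $K_1K_2(D_m+D_{m'})$. The Cauchy--Schwarz inequality then gives $\mathbf{(B)}$ with $K=2K_1K_2$.

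For \eqref{app} we use Whitney's inequality with the averaged modulus of smoothness \citep[Chapter 6]{DL}. It states that for an integer $q\ge1$, an interval $J$ of length $\ell$ and $G\in L^2(J)$,
\[
\inf_{\deg P<q}\int_J(G-P)^2\le\frac{C_q}\ell\int_0^\ell\int_{\{x\in J:\ x+qh\in J\}}\big(\Delta_h^qG(x)\big)^2\,dx\,dh .
\]
Let $\pi_j$ be the orthogonal projection onto $S^{(j)}_{m_j}$, acting on the $j$th variable, and let $\ell_j$ be the length of the corresponding subintervals. Apply the inequality in that variable with $q=r_j\le r$, sum over the subintervals, and integrate over the other variable. This yields $\|F-\pi_jF\|\le C\omega_j(F,\ell_j)\le CL\ell_j^{\beta_j}$. Now \eqref{app} follows from $\|F-\pi_1\pi_2F\|\le\|F-\pi_1F\|+\|F-\pi_2F\|$. \qed

\subsection{Proof of Theorem \ref{T3}}

An increasing affine change of each variable affects only the constants, so we take $A=[0,1]^2$. Write $\rho=\rho_n$ and $\alpha=\min(1,L)/2$. Fix a smooth function $\psi\ne0$ with compact support in $(0,1)^2$ and $|\psi|\le1$. Below, $C$ depends only on $(\beta,\psi)$, and $\eta>0$ is a constant chosen small enough in terms of $(\beta,\psi,L,h_1)$.

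\subsubsection{Construction of the hypotheses}

Let $k_j=\lceil\rho^{-1/\beta_j}\rceil\le2\rho^{-1/\beta_j}$. Cut $[0,1]\times[1/2,1]$ into a regular $k_1\times k_2$ grid. By \eqref{rho}, it has $N=k_1k_2\ge n\rho^2$ cells. Let $\psi_l$ be the copy of $\psi$ carried to the $l$th cell by translating and rescaling the two variables, so that $\|\psi_l\|^2=\|\psi\|^2/(2N)$. For $\sigma\in\{0,1\}^N$, put
\[
F_\sigma(x,u)=\alpha u+G_\sigma(x,u),\qquad G_\sigma=\eta\rho\sum_{l=1}^N\sigma_l\psi_l .
\]
The supports are disjoint, so $\|\partial_j^qG_\sigma\|_\infty\le C\eta\rho^{1-q/\beta_j}$ for $0\le q\le r_j$.

Since $\beta_2\ge1$, we get $\|\partial_2G_\sigma\|_\infty\le C\eta\le\alpha$. Thus $F_\sigma(x,\cdot)$ is non-decreasing from $0$ to $\alpha$ on $[0,1]$, and it extends to the distribution function of a positive variable. For $\eta\le\alpha/4$, we also have $\alpha/4\le F_\sigma\le1/2$ on the grid.

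The operator $\Delta^{r_j}_{h,j}$ annihilates $\alpha u$, because $r_1\ge1$ and $r_2\ge2$. Hence
\begin{align*}
|\Delta^{r_j}_{h,j}F_\sigma|&\le\min\big(2^{r_j}\|G_\sigma\|_\infty,\ |h|^{r_j}\|\partial_j^{r_j}G_\sigma\|_\infty\big)\\
&\le C\eta\rho\min\big(1,|h|\rho^{-1/\beta_j}\big)^{r_j}\le C\eta|h|^{\beta_j}.
\end{align*}
The Besov norm of $F_\sigma$ is therefore at most $\alpha+C\eta\le L$, that is, $F_\sigma\in\mathcal B(\beta,L)$.

\subsubsection{Conclusion}

Let $\sigma$ and $\sigma'$ differ in the coordinate $l$ only. Then
\[
d^2:=\|F_\sigma-F_{\sigma'}\|^2=\frac{\eta^2\rho^2\|\psi\|^2}{2N}\le\frac{\eta^2}{2n}.
\]
On the $l$th cell, $F_\sigma$, $F_{\sigma'}$, $1-F_\sigma$ and $1-F_{\sigma'}$ are all at least $\alpha/4$. The Hellinger affinity between the two laws of one observation is thus
\[
1-\frac12\int_A\Big[\big(\sqrt{F_\sigma}-\sqrt{F_{\sigma'}}\big)^2+\big(\sqrt{1-F_\sigma}-\sqrt{1-F_{\sigma'}}\big)^2\Big]d\mu\ \ge\ 1-\frac{h_1d^2}\alpha ,
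\]
all the $F_\sigma$ being extended outside $A$ in the same way. The densities $p_\sigma$ and $p_{\sigma'}$ of the whole sample therefore satisfy $\int\sqrt{p_\sigma p_{\sigma'}}\ge1-nh_1d^2/\alpha\ge1/2$, provided $\eta^2\le\alpha/h_1$.

Let $\|\cdot\|_{(l)}$ be the $L^2$-norm on the $l$th cell. Integrate the triangle inequality $d\le\|\widehat F-F_\sigma\|_{(l)}+\|\widehat F-F_{\sigma'}\|_{(l)}$ against $\sqrt{p_\sigma p_{\sigma'}}$. By the Cauchy--Schwarz inequality,
\[
\frac d2\le\big(\E_\sigma\|\widehat F-F_\sigma\|_{(l)}^2\big)^{1/2}+\big(\E_{\sigma'}\|\widehat F-F_{\sigma'}\|_{(l)}^2\big)^{1/2}.
\]
So the two expectations add up to at least $d^2/8$. Averaging over $\sigma$ and summing over the cells, we obtain
\[
\max_\sigma\E_\sigma\|\widehat F-F_\sigma\|^2\ge\sum_{l=1}^N2^{-N}\sum_\sigma\E_\sigma\|\widehat F-F_\sigma\|_{(l)}^2\ge\frac{Nd^2}{16}=\frac{\eta^2\|\psi\|^2}{32}\,n^{-\bb/(\bb+1)} .
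\]
This proves the theorem. \qed

\end{document}
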